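\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\ii}{\mathbf{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On the generic existence of the stabilizing solution of time-varying Riccati difference equations with indefinite sign:\\ The effect of noise and Markov jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the generalized Riccati difference equations of zero-sum stochastic games, with stabilizable dynamics and arbitrary bounded time-varying weights, and ask whether a bounded and stabilizing solution exists generically. Neither the sign of the solution nor the inertia of the quadratic term is prescribed. For bounded time-varying dynamics without noise or jumps, we prove that the weights admitting such a solution form an open and dense set in the uniform norm. For constant stochastic dynamics with a primitive Markov chain and an input acting in every mode, we determine exactly when this remains true: there must be a single mode, and on the reachable subspace the noise must have one of two degenerate forms. In all other cases, some periodic weight has a whole neighbourhood of time-varying weights without a stabilizing solution. For constant dynamics with an irreducible chain and noise coefficients spanning all matrices, almost every constant weight either admits the solution or has such a neighbourhood. The results are applied to zero-sum games in which the division of the inputs between the players is free.
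\end{abstract}

\noindent\textbf{Keywords:} Stochastic Riccati equations - stabilizing solution - genericity - time-varying systems - zero-sum dynamic games.

\section{Introduction}

This paper deals with the size of the set of weights for which a time-varying Riccati difference equation with indefinite quadratic term has a bounded and stabilizing solution. For stochastic equations of definite sign, existence is well understood \cite{DMS}. The indefinite equations come from zero-sum games. They were studied by Aberkane and Dragan \cite{AD} for time-varying systems with Markov jumps and multiplicative noise. These authors showed that the bounded and stabilizing solution is unique whatever the signs of the weights, and that it exists under sign, detectability and feedback attenuation conditions. Other sufficient conditions are given in \cite{ADper} for periodic coefficients and in \cite{SY} for continuous time. Without noise, existence is related to the uniform invertibility of a family of Toeplitz operators \cite{HI}.

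These results do not say whether existence is the rule or the exception once the sign restrictions are removed, as the uniqueness theorem allows. Among constant weights it is not the rule, since simple eigenvalues of the symplectic pencil on the unit circle survive small constant perturbations. In the time-varying case the answer turns out to depend on the noise. Call a weight \emph{solvable} if the equation has a bounded and stabilizing solution, and \emph{robustly unsolvable} if no bounded time-varying weight uniformly close to it is solvable. For stabilizable dynamics, we prove the following.
\begin{itemize}
\item \textbf{Generic existence:} Without noise and jumps, no weight is robustly unsolvable (Theorem \ref{T1}). This holds in every dimension and for arbitrary bounded time-varying dynamics, with no controllability, invertibility or recurrence assumption. Only the weights are perturbed, and a perturbation of size $\varepsilon$ produces a decay rate of order at least $\varepsilon^5$.
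\item \textbf{Classification:} Suppose that the dynamics is constant, the chain is primitive and the input acts in every mode. We give a necessary and sufficient algebraic condition for the solvable weights to be dense (Theorem \ref{T2}). It holds only in two cases, both of which reduce to a noise-free equation.
\item \textbf{Constant weights:} Suppose that the dynamics is constant, the chain is irreducible and the noise coefficients span all matrices. Then almost every constant weight is either solvable or robustly unsolvable (Theorem \ref{T3}). For such systems a small time variation almost never restores existence, whereas without noise a suitable one always does.
\end{itemize}
The solutions we construct need not be positive semi-definite, and the inertia of their quadratic term may vary with time. This cannot be avoided, because the weights that are solvable with a prescribed inertia are never dense (Remark \ref{R1}).

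The closest earlier results belong to other areas. Millionshchikov \cite{Mil} and Cong \cite{Cong} proved that integral separation is dense among linear systems and cocycles. Their perturbations are unconstrained and need not preserve a Riccati structure. Avila, Bochi and Damanik \cite{ABD} proved generic uniform hyperbolicity for scalar Schr\"odinger cocycles over certain strictly ergodic bases. For constant data, the creation of hyperbolicity by a periodic perturbation is classical parametric resonance \cite{YS}. On the negative side, Keller, Lenz and Warzel \cite{KLW} showed that on non-regular trees of finite cone type, absolutely continuous spectrum persists under small radial potentials. This is a scalar prototype of robust unsolvability.

Several tools are borrowed. The averaging over a real shift is that of Aizenman and Molchanov \cite{AM}. Deforming the transfer matrices only where the Schur complements are moderate is an idea of Schenker \cite{Sch}. Complex solutions and the flatness inequality of Appendix C come from the theory of the matrix Dyson equation \cite{HRS,AEK}. Lemma \ref{Ltrap} adapts the uniqueness argument of \cite{AD}.

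\medskip
\noindent Section 2 sets up the problem. Section 3 proves generic existence without noise, and Section 4 treats stochastic dynamics. Section 5 gives the interpretation in terms of games. Technical results are collected in three appendices.

\medskip
\noindent\textbf{Notations.} $\mathfrak N=\{1,\dots,N\}$. The spaces of $N$-tuples of real and of complex symmetric $n\times n$ matrices are $\mathcal S_n^N$ and $\mathcal S_n^N(\mathbb C)$. Operations and inequalities on tuples are taken mode by mode. $\|\cdot\|$ is the spectral norm, maximized over the modes, and $\|\cdot\|_2$ is the Frobenius norm. $X^T$ is the transpose, $X^*$ the conjugate transpose, and $\ii$ the imaginary unit. If $X=X^T$, then $\im X=(X-X^*)/2\ii$ is real symmetric, and $\im X>0$ implies that $X$ is invertible.

\section{Problem setting}

\subsection{Model description}

Let $n,m\geq1$ and $\xi(t)=(x^T(t)\ \ u^T(t))^T\in\mathbb R^{n+m}$. Consider the system and the criterion
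\begin{equation}\label{sys}
x(t+1)=\sum_{k=0}^r w_k(t)D_k(t,\theta_t)\xi(t),\qquad
\mathcal J=\mathbb E\sum_{t\geq t_0}\xi^T(t)Q(t,\theta_t)\xi(t),
\end{equation}
where
\[
D_k=(A_k\ \ B_k),\qquad Q=\begin{pmatrix}M&L\\L^T&R\end{pmatrix},\qquad w_0(t)=1 .
\]
The vectors $(w_1(t),\dots,w_r(t))$ are independent and centered, with identity covariance. They are independent of the Markov chain $\theta_t\in\mathfrak N$, whose transition matrices are $P_t=(p_t(i,j))$. The \emph{noise-free case} is $N=1$, $r=0$. Put
\[
\Pi(t)[X](i)=\sum_{k=0}^r\sum_{j=1}^Np_t(i,j)D_k^T(t,i)X(j)D_k(t,i),\qquad
\Pi=\begin{pmatrix}\Pi_1&\Pi_2\\ \Pi_2^T&\Pi_3\end{pmatrix}.
\]
The associated generalized discrete-time Riccati equation is
\begin{equation}\label{ric}
X(t)=M(t)+\Pi_1(t)[X(t+1)]-F^T(t)\mathcal R(t)F(t),
\end{equation}
where
\[
\mathcal R(t)=R(t)+\Pi_3(t)[X(t+1)],\qquad
F(t)=-\mathcal R^{-1}(t)\big(L(t)+\Pi_2(t)[X(t+1)]\big)^T .
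\]
We call $F$ the gain of the solution. Complex symmetric solutions are allowed, and the transposes are then taken without conjugation. The weights range over the Banach space $\mathcal Q=\ell^\infty(\mathbb Z_+,\mathcal S_{n+m}^N)$.

For real or complex gains $F,G$, define
\[
\Gamma_F=\begin{pmatrix}I_n\\F\end{pmatrix},\qquad
\mathcal L_{G,F}(t)[Y]=\Gamma_{G(t)}^T\Pi(t)[Y]\Gamma_{F(t)},\qquad
\mathcal T_{G,F}(t,\tau)=\mathcal L_{G,F}(t)\cdots\mathcal L_{G,F}(\tau-1).
\]
We abbreviate $\mathcal L_F=\mathcal L_{\bar F,F}$ and $\mathcal T_F=\mathcal T_{\bar F,F}$. These are positive operators. A bounded gain is \emph{stabilizing} if
\[
\sigma_F(t,\tau):=\|\mathcal T_F(t,\tau)[I]\|\leq\beta\alpha^{\tau-t}\qquad(\tau\geq t\geq0)
\]
for some $\beta\geq1$ and $\alpha\in(0,1)$. This is exponential mean square stability of the closed loop, uniformly in the initial time and mode. Throughout the paper we assume:
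\begin{itemize}
\item[\textbf{H1)}] The sequences $D_k(t,i)$ are real and bounded, and each $P_t$ is a stochastic matrix with no zero column.
\item[\textbf{H2)}] There is a real stabilizing gain $F_0$.
\end{itemize}

\subsection{The stabilizing solution}

\begin{definition}
A real solution of (\ref{ric}) on $\mathbb Z_+$ is \emph{bounded and stabilizing} if $X$ and $\mathcal R^{-1}$ are bounded and its gain is stabilizing. The set of weights for which such a solution exists is denoted by $\mathcal Q_s$. A weight outside the closure of $\mathcal Q_s$ is \emph{robustly unsolvable}.
\end{definition}

In block form, (\ref{ric}) and the definition of $F$ read
\begin{equation}\label{block}
\big(Q(t)+\Pi(t)[X(t+1)]\big)\Gamma_{F(t)}=\begin{pmatrix}X(t)\\0\end{pmatrix}.
\end{equation}
A symmetric matrix annihilating $\Gamma_F$ equals $(-F\ \ I)^TS(-F\ \ I)$, where $S$ is its lower right block. Hence, whether or not $\mathcal R$ is invertible, (\ref{block}) is equivalent to
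\begin{equation}\label{param}
Q(t)=\operatorname{diag}(X(t),0)-\Pi(t)[X(t+1)]+(-F(t)\ \ I)^T\mathcal R(t)(-F(t)\ \ I).
\end{equation}
Conversely, we may choose real $X$, $F$ and an invertible symmetric $\mathcal R$ freely and \emph{define} $Q$ by (\ref{param}). Then $X$ solves (\ref{ric}) with gain $F$.

\begin{lem}
Let $X$ solve (\ref{ric}) with gain $F$, for a real or complex symmetric weight. For every gain $G$,
\begin{align}
X(t)&=\Gamma_G^TQ(t)\Gamma_F+\mathcal L_{G,F}(t)[X(t+1)],\label{mixed}\\
\im X(t)&=\Gamma_F^*(\im Q(t))\Gamma_F+\mathcal L_F(t)[\im X(t+1)].\label{imag}
\end{align}
If $Z$ is another solution and $G$ is its gain, then
\begin{equation}\label{diff}
X(t)-Z(t)=\mathcal L_{G,F}(t)[X(t+1)-Z(t+1)].
\end{equation}
Finally, for all gains $F,G$ and all tuples $Y$,
\begin{equation}\label{CS}
\|\mathcal T_{G,F}(t,\tau)[Y]\|^2\leq\sigma_G(t,\tau)\,\|\mathcal T_F(t,\tau)[Y^*Y]\|\leq\sigma_G(t,\tau)\sigma_F(t,\tau)\|Y\|^2 .
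\end{equation}
\end{lem}

\pf Multiplying (\ref{block}) by $\Gamma_G^T$ gives (\ref{mixed}). Its skew-Hermitian part for $G=\bar F$ gives (\ref{imag}). For (\ref{diff}), write (\ref{mixed}) for $Z$ with the roles of $F$ and $G$ exchanged, transpose, and subtract. Each component of $\mathcal T_{G,F}[Y]$ is a finite sum $\sum_\omega p_\omega\Phi_{G,\omega}^TY(j_\omega)\Phi_{F,\omega}$ with $p_\omega\geq0$, taken over paths of modes and noise indices. The Cauchy--Schwarz inequality gives (\ref{CS}).\qed

By (\ref{diff}), the derivative of the right side of (\ref{ric}) with respect to $X(t+1)$ is $\mathcal L_{F,F}(t)$. Together, (\ref{diff}) and (\ref{CS}) give the uniqueness theorem of \cite[Section 3]{AD}. In particular, for constant data the bounded and stabilizing solution is constant if it exists.

\begin{prop}\label{Popen}
The set $\mathcal Q_s$ is open, and the sequence of inertias of $\mathcal R(t,i)$ is locally constant on it.
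\end{prop}

\pf Near a bounded and stabilizing solution, (\ref{ric}) is a smooth equation in $\ell^\infty$. Its linearization is $Y\mapsto Y(t)-\mathcal L_F(t)[Y(t+1)]$, which is invertible because $F$ is stabilizing. By the implicit function theorem, nearby weights have nearby solutions, with nearby $F$ and $\mathcal R^{-1}$. Exponential stability persists under small bounded perturbations.\qed

\begin{rem}\label{R1}\rm
Taking $X=0$ and $F=F_0$ in (\ref{param}) shows that every sequence of inertias occurs. The corresponding subsets of $\mathcal Q_s$ are nonempty, open and disjoint, so none of them is dense. The sign conditions of \cite{AD} select a part of one of these subsets. Our question is whether their union is dense.
\end{rem}

\section{Generic existence in the noise-free case}

\begin{thm}\label{T1}
Assume \textbf{H1)}, \textbf{H2)}, $N=1$ and $r=0$. Then:
\begin{itemize}
\item[i)] $\mathcal Q_s$ is open and dense in $\mathcal Q$.
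\item[ii)] For each $Q\in\mathcal Q$ there is $c>0$ with the following property. For every $\varepsilon\in(0,1]$ there are $\beta\geq1$ and $\tilde Q\in\mathcal Q_s$ such that $\|\tilde Q-Q\|\leq\varepsilon$ and the stabilizing gain of $\tilde Q$ satisfies $\sigma_F(t,\tau)\leq\beta e^{-c\varepsilon^5(\tau-t)}$.
\item[iii)] If $D_0$ and $Q$ have period $\mathfrak p$, then $Q$ is a limit of solvable periodic weights whose periods are multiples of $\mathfrak p$.
\end{itemize}
\end{thm}

The proof uses two lemmas, which we state after a normalization. Write $D_0=(A\ \ B)$, and let $\Phi_F$ be the transition matrix of $A+BF$. Put $Y(t)=\sum_{s\geq t}\Phi_{F_0}^T(s,t)\Phi_{F_0}(s,t)$, and use the variables $Y^{1/2}x$ and $u-F_0x$. This substitution is bounded and boundedly invertible, so it preserves solvability and decay rates, and changes distances between weights by a bounded factor. We may therefore assume
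\[
\|A(t)\|\leq\rho,\qquad\|B(t)\|\leq b,\qquad\|Q(t)\|\leq b,\qquad\tfrac12\leq\rho<1\leq b .
\]
Put $a=-\log\rho$. In this section $C$ denotes constants depending only on $n,m,\rho,b$. For a solution on $[0,\tau]$, let
\[
\nu(t)=\max\{\|X(t)\|,\ \|X(t+1)\|,\ \|F(t)\|,\ \|\mathcal R^{-1}(t)\|\},\qquad0\leq t<\tau .
\]
The first lemma produces a real solution whose closed loop does not grow over a long interval. The second turns this into exponential decay.

\begin{lem}\label{Lshift}
There is $K_0\geq1$, depending only on $n,m,\rho,b$, such that the following holds. Let $0<\varepsilon\leq1$, $K=K_0\varepsilon^{-5/4}$, $\tau\geq K^2$ and $K\rho^\tau\leq1$. Let $X(\tau)$ be real symmetric with $\|X(\tau)\|\leq K$. Then for some $s\in[-\varepsilon,\varepsilon]$, equation (\ref{ric}) with $R$ replaced by $R+sI$ has a solution on $[0,\tau]$ satisfying
\begin{equation}\label{good}
\|X(0)\|\leq K,\qquad\|\Phi_F(\tau,0)\|\leq K,\qquad\sum_{t:\,\nu(t)>K}\log(1+2b\nu(t))\leq\frac{a\tau}2 .
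\end{equation}
\end{lem}

\pf Write the cost on $[t,\tau]$, with terminal weight $X(\tau)$, as a quadratic form in $x(t)$ and $(u(t),\dots,u(\tau-1))$. Its matrix is
\[
\begin{pmatrix}Y_t&E_t^T\\E_t&H_t+sI\end{pmatrix},
\]
where $Y_t,E_t,H_t$ do not depend on $s$. The maps from the inputs to the state sequence and to $x(\tau)$ have norm at most $C$, and the free motion decays at rate $\rho$. Hence
\[
\|Y_t\|+\|E_t\|\leq C\kappa_t,\qquad\kappa_t:=1+K\rho^{\tau-t}.
\]
For all but finitely many $s$, every $G_t=(H_t+sI)^{-1}$ exists. Eliminating the inputs one at a time, starting with the last, shows that the solution is then defined on $[0,\tau]$ and that
\begin{align*}
X(t)&=Y_t-E_t^TG_tE_t,& F(t)&=-V^TG_tE_t,\\
\mathcal R^{-1}(t)&=V^TG_tV,& \Phi_F(\tau,0)&=\Phi_0(\tau,0)-V_0^TG_0E_0 .
\end{align*}
Here $V^T$ selects the first input, and $V_0^T$ maps the inputs to $x(\tau)$.

Boole's identity \cite{Loomis} states that for a real symmetric $H$ and a real vector $v$, the set $\{s\in\mathbb R:|v^T(H+sI)^{-1}v|>\lambda\}$ has measure $2|v|^2/\lambda$. By polarization, if $U$ and $U'$ have at most $n+m$ columns, then $\|U^TG_tU'\|>\lambda$ on a set of measure at most $C\|U\|\|U'\|/\lambda$. Choose $s$ uniformly at random in $[-\varepsilon,\varepsilon]$. Since $\kappa_0\leq2$, for all $\lambda>0$ we get
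\[
\Pr\{\nu(t)>\lambda\}\leq\frac{C\kappa_{t+1}^2}{\varepsilon\lambda},\qquad
\Pr\{\max(\|X(0)\|,\|\Phi_F(\tau,0)\|)>\lambda\}\leq\frac C{\varepsilon\lambda}.
\]
Also $\sum_t\kappa_{t+1}^2\leq C\tau$, because $\tau\geq K^2$. Integrating the first tail bound, the expectation of the sum in (\ref{good}) is at most
\[
\frac{C\tau\log(1+4bK)}{\varepsilon K}\leq\frac{C\tau K^{1/5}}{\varepsilon K}=C\tau K_0^{-4/5}.
\]
For $K_0$ large, each condition in (\ref{good}) therefore fails with probability at most $1/4$.\qed

\begin{lem}\label{Lgain}
Assume (\ref{good}), and let $0<\delta\leq1$. Put $\ell=\log(1+4bK)$ and $\omega=a/(16nK\ell)$. There is a real sequence $\Delta(t)$, vanishing whenever $\nu(t)>K$, such that
\[
\|\Delta\|:=\max_t\|\Delta(t)\|\leq\delta,\qquad\|\Phi_{F+\Delta}(\tau,0)\|\leq\sqrt n\,Ke^{-\omega\delta\tau}.
\]
\end{lem}

\pf Call $t$ regular if $\nu(t)\leq K$. Among the sequences supported on regular times with $\|\Delta\|\leq\delta$, choose one minimizing
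\[
\|\Phi_{F+\Delta}(\tau,0)\|_2\,e^{\omega\tau\|\Delta\|}.
\]
Write $\Phi(t,s)=\Phi_{F+\Delta}(t,s)$ and $\Phi=\Phi(\tau,0)$. If $\Phi=0$ we are done. If $\|\Delta\|=\delta$, comparison with $\Delta=0$ gives the assertion.

In the remaining case, the gradient of $\log\|\Phi\|_2$ with respect to $\Delta(t)$ is
\[
g(t)=B^T(t)\Phi^T(\tau,t+1)\,\Phi\,\Phi^T(t,0)\,/\,\|\Phi\|_2^2 ,
\]
and minimality gives $\sum_{t\text{ regular}}\|g(t)\|\leq\omega\tau$. Take a unit vector $y$ with $\Phi\Phi^Ty=\|\Phi\|^2y$, and put $q(t)=\Phi^T(\tau,t)y$. Then $|q(\tau)|=1$, $|q(0)|=\|\Phi\|$, and
\[
g(t)q(t)=\frac{\|\Phi\|^2}{\|\Phi\|_2^2}B^T(t)q(t+1).
\]
Consequently $|B^T(t)q(t+1)|\leq n\|g(t)\|\,|q(t)|$. Moreover,
\[
q(t)=A^T(t)q(t+1)+(F(t)+\Delta(t))^TB^T(t)q(t+1).
\]
At a regular time $\|F+\Delta\|\leq2K$. With $z=2nK\|g(t)\|$, we obtain the two bounds
\[
|q(t)|\leq\rho|q(t+1)|+z|q(t)|,\qquad|q(t)|\leq\rho e^\ell|q(t+1)|.
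\]
Use the first if $z\leq1/2$ and the second otherwise. Since $\ell\geq1$, both give $|q(t)|\leq\rho e^{2\ell z}|q(t+1)|$. At the other times, $|q(t)|\leq\rho(1+2b\nu(t))|q(t+1)|$. Multiplying these inequalities and using (\ref{good}),
\[
\|\Phi\|\leq\exp\big(-a\tau+4nK\ell\omega\tau+a\tau/2\big)=e^{-a\tau/4}\leq e^{-\omega\delta\tau}.
\]
This proves the lemma.\qed

\noindent\textbf{Proof of Theorem \ref{T1}.}
\begin{itemize}
\item[i), ii)] Openness is Proposition \ref{Popen}. Fix $\varepsilon$, take $K$ as in Lemma \ref{Lshift}, and put $\delta=\varepsilon/(C_1K^2)$ with $C_1$ large. Then $\omega\delta\geq\varepsilon^5/C$. Fix $\tau$ satisfying the conditions of that lemma and $\sqrt nK\leq e^{\omega\delta\tau/2}$.

On an interval of length $\tau$ with terminal value of norm at most $K$, apply the two lemmas. Define $\tilde Q$ by (\ref{param}), keeping $X$ and $\mathcal R$ and replacing $F$ by $F+\Delta$. At regular times $\|\mathcal R\|\leq CK$ and $\|F\|\leq K$, and at the other times $\Delta=0$. Hence
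\[
\|\tilde Q-Q\|\leq\varepsilon+CK^2\delta\leq2\varepsilon .
\]
The new closed loop has norm at most $e^{-\omega\delta\tau/2}$ over the interval. The initial value of $X$ again has norm at most $K$. By (\ref{good}), $\nu(t)\leq\max(K,e^{a\tau/2})$ throughout.

Start from $X(J\tau)=0$ and repeat this construction backwards on $J$ consecutive intervals. All bounds are independent of $J$. A diagonal subsequence, as $J\to\infty$, gives $\tilde Q$ and a solution on $\mathbb Z_+$ with the same bounds. This solution is bounded and stabilizing, with the asserted rate. Replacing $\varepsilon$ by a fixed multiple of itself and undoing the normalization proves ii), and hence i).

\item[iii)] Work in the original variables, with $\tilde Q$, $X$, $F$ from ii). Since $X$ is bounded, there are multiples $t_1<t_2$ of $\mathfrak p$ with $\|X(t_2)-X(t_1)\|\leq\varepsilon$ and $\|\Phi_F(t_2,t_1)\|<1$. Add $X(t_2)-X(t_1)$ to the block $\tilde M(t_1)$. On $[t_1,t_2]$ this changes only $X(t_1)$, which becomes $X(t_2)$. The periodic extension of the data on $[t_1,t_2)$ is solvable and lies within $2\varepsilon$ of $Q$.\qed
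\end{itemize}

The theorem has a consequence that does not mention Riccati equations.

\begin{cor}
Fix $n$, and consider the bounded real symmetric operators $H$ on $\ell^2(\mathbb Z_+)$ with $H_{st}=0$ for $|s-t|>n$. The invertible ones are norm dense in this space, and those with nowhere dense spectrum form a residual set.
\end{cor}

\pf Take $x(t)=(u(t-1),\dots,u(t-n))^T$ and $x(0)=0$. Then $u^THu=\sum_t\xi^TQ\xi$ for some $Q\in\mathcal Q$. A nearby $\tilde Q\in\mathcal Q_s$ defines a nearby $\tilde H$ of the same bandwidth. By (\ref{param}), $u^T\tilde Hu=\sum_tv^T\mathcal Rv$ with $v=u-Fx$. The map $u\mapsto v$ is an isomorphism of $\ell^2$, because the open and closed loops are both exponentially stable. Hence $\tilde H$ is invertible. Apply this to $H-\lambda I$ for each rational $\lambda$, and use Baire's theorem.\qed

\section{Robust nonexistence in the stochastic case}

In this section the dynamics is constant, while the weights remain time-varying:
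\begin{itemize}
\item[\textbf{H3)}] $D_k(t,i)$, $P_t=P$ and the gain $F_0$ of \textbf{H2)} do not depend on $t$.
\end{itemize}
For $Q\in\mathcal S_{n+m}^N$, we denote by $\mathcal G_Q$ the map $X(t+1)\mapsto X(t)$ defined by (\ref{ric}). A \emph{chain} is a finite composition of such maps.

\subsection{Preliminary remarks}

The obstruction to existence is a region of complex matrices from which solutions cannot escape.

\begin{lem}\label{Ltrap}
Let $Q\in\mathcal Q$ have period $\mathfrak p$, and put $\Psi=\mathcal G_{Q(0)}\circ\dots\circ\mathcal G_{Q(\mathfrak p-1)}$. Let $\mathcal K\subset\mathcal S_n^N(\mathbb C)$ be a compact set that contains no real point and contains a point $Z$ with $\im Z>0$. If $\Psi$ is defined on $\mathcal K$ and maps it into its interior, then $Q$ is robustly unsolvable.
\end{lem}

\pf Let $\tilde Q\in\mathcal Q$ be close enough to $Q$. By uniform continuity, the map defined by $\tilde Q$ on each interval $[j\mathfrak p,(j+1)\mathfrak p]$ is defined on $\mathcal K$ and preserves it. The solution $X_j$ with $X_j(j\mathfrak p)=Z$ therefore has $X_j(0)\in\mathcal K$. Let $F_j$ be its gain. By (\ref{imag}),
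\[
\mathcal T_{F_j}(0,j\mathfrak p)[\im Z]=\im X_j(0),
\]
so $\sigma_{F_j}(0,j\mathfrak p)$ is bounded in $j$. If $\tilde Q$ had a bounded and stabilizing solution $X_s$, then (\ref{diff}) and (\ref{CS}) would give $X_j(0)\to X_s(0)$. The real point $X_s(0)$ would then lie in $\mathcal K$, a contradiction.\qed

\begin{rem}\label{R2}\rm
Suppose that a holomorphic map $\Psi$ has a fixed point $X$ with $\im X\geq0$ and $\im X\neq0$, and that $\Psi'(X)$ has spectral radius less than one. In a suitable norm, every small closed ball $\mathcal K$ centered at $X$ is mapped into its interior. Such a ball contains no real point, and contains $X+\ii\delta I$ for small $\delta>0$. It also serves for every map uniformly close to $\Psi$ on $\mathcal K$.
\end{rem}

\begin{ex}\rm
For $x(t+1)=u(t)+2^{-1/2}w_1(t)x(t)$ and the stage cost $\sqrt2\,x(t)u(t)$, we have $\mathcal G_Q(X)=\frac12(X-X^{-1})$. This map fixes $\ii$ with derivative zero, so the weight is robustly unsolvable. Without the noise term, $\mathcal G_Q(X)=-\frac12X^{-1}$. There is still no stabilizing solution, but by Theorem \ref{T1} an arbitrarily small periodic change of the weight creates one.
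\end{ex}

\subsection{Main results}

For $N=1$, let $\mathcal V$ be the reachable subspace, that is, the smallest subspace that contains the ranges of all $B_k$ and is invariant under all $A_k$. Let $\hat D_k$ be the restriction of $D_k$ to $\mathcal V\times\mathbb R^m$. Recall that $P$ is primitive if some power of it has only positive entries.

\begin{thm}\label{T2}
Assume that:
\begin{itemize}
\item[a)] \textbf{H1)}--\textbf{H3)} hold;
\item[b)] $P$ is primitive;
\item[c)] for every $i\in\mathfrak N$, at least one $B_k(i)$ is nonzero.
\end{itemize}
Then $\mathcal Q_s$ is dense in $\mathcal Q$ if and only if $N=1$ and one of the following holds:
\begin{itemize}
\item[$\alpha$)] $\hat D_0,\dots,\hat D_r$ are scalar multiples of one matrix;
\item[$\beta$)] $\hat D_k=b_kf^T$ for some vectors $b_0,\dots,b_r$ and $f$.
\end{itemize}
In every other case there is a robustly unsolvable periodic weight.
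\end{thm}

\pf Sufficiency is Lemma A.2. Suppose now that the condition fails. We construct a chain to which Lemma \ref{Ltrap} applies, using the terminology of Appendix B.

Lemma B.1 provides a gain $F$, numbers $c_j\to0$ and $\tau_j$, and a tuple $E_0$ such that
\[
c_j^{-1}\mathcal L_F^{\tau_j}\to\mathcal E,\qquad W:=\mathcal E[E_0]\geq0\ \text{ is visible}.
\]
The tuple $E_0$ has a single nonzero component, which has rank one. Lemma B.3 provides tuples $E,E'$ and an attainable map sending $\zeta E$ to $f(\zeta)E'$, where $f(\ii)=\ii$ and $|f'(\ii)|<1$. Precede this map by the map of Lemma B.2 sending $\zeta W$ to $\zeta E$, and follow it by the one sending $\zeta E'$ to $\zeta E_0$.

The composition $\Theta$ is attainable at $\ii W$ and ends with a collapse. It takes values in the line $\mathbb CE_0$, and $\Theta(\zeta W)=f(\zeta)E_0$ for $\zeta$ near $\ii$. Hence $\mathcal E\circ\Theta$ takes values in $\mathbb CW$ and fixes $\ii W$. Its derivative there has spectral radius $|f'(\ii)|<1$. Take a ball $\mathcal K$ as in Remark \ref{R2}, inside the neighbourhood on which $\Theta$ is attainable.

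Because $\Theta$ ends with a collapse, for every $\delta>0$ and all large $j$ there is a chain $\Psi_j$ with $\|c_j\Psi_j-\Theta\|\leq\delta$ on $\mathcal K$. Thus
\[
\mathcal L_F^{\tau_j}\circ\Psi_j=(c_j^{-1}\mathcal L_F^{\tau_j})\circ(c_j\Psi_j)
\]
approximates $\mathcal E\circ\Theta$ on $\mathcal K$ as closely as we wish. For fixed $j$, the map $\mathcal L_F^{\tau_j}$ is a uniform limit of chains on the compact set $\Psi_j(\mathcal K)$. Some chain therefore maps $\mathcal K$ into its interior. Repeating its weights periodically gives a robustly unsolvable weight, by Lemma \ref{Ltrap}.\qed

The weights just constructed are rather special. The next result shows that, when the noise is rich enough, robust failure is the usual kind of failure among constant weights.

\begin{thm}\label{T3}
Assume that:
\begin{itemize}
\item[a)] \textbf{H1)}--\textbf{H3)} hold;
\item[b)] $P$ is irreducible;
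\item[c)] for every $i\in\mathfrak N$, the matrices $D_0(i),\dots,D_r(i)$ span $\mathbb R^{n\times(n+m)}$.
\end{itemize}
Then every constant weight is either a limit of constant solvable weights or robustly unsolvable. In particular, Lebesgue almost every constant weight is either solvable or robustly unsolvable.
\end{thm}

\pf Fix a constant $Q$. Lemma C.1 gives constant complex $X,F$ satisfying (\ref{block}), a real tuple $W>0$ and a number $w\geq0$ such that
\[
\im X=wW,\qquad\mathcal L_F[W]\leq W .
\]
By (\ref{flat}), $\Pi[W]>0$. Let $F_*=-\Pi_3[W]^{-1}\Pi_2[W]^T$. Completing the square gives $\mathcal L_{F_*}[W]\leq\mathcal L_G[W]$ for every $G$. Hence $S:=W-\mathcal L_{F_*}[W]\geq0$. Moreover $S\neq0$. Otherwise $W\leq\mathcal L_{F_0}[W]$, and iterating this inequality would give $W=0$.

\smallskip
\emph{Case $w=0$.} Here $X$ is real, so $G=\re F$ also satisfies (\ref{block}), and $\mathcal L_G[W]\leq\re\mathcal L_F[W]\leq W$. For $0<\delta<1$, put $G_\delta=(1-\delta)G+\delta F_*$. By convexity,
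\[
\mathcal L_{G_\delta}[W]\leq W-\delta S .
\]
Thus $\sum_j\mathcal L_{G_\delta}^j[S]$ converges. By (\ref{flat}) and irreducibility, $\sum_{j=1}^N\mathcal L_{G_\delta}^j[S]>0$. It follows that $\sum_j\mathcal L_{G_\delta}^j[I]$ converges, so $G_\delta$ is stabilizing. For small $\delta$, formula (\ref{param}) with $X$, $G_\delta$ and $\mathcal R+\delta I$ defines constant solvable weights. They converge to $Q$ as $\delta\to0$.

\smallskip
\emph{Case $w>0$.} Now $\im\mathcal R>0$, so $X$ is a fixed point of $\mathcal G_Q$, and $\mathcal L_F[W]=W$ by (\ref{imag}). By Lemma \ref{Ltrap} and Remark \ref{R2}, it suffices to show that $\mathcal L_{F,F}$ has spectral radius less than one on $\mathcal S_n^N(\mathbb C)$.

Suppose that $\mathcal L_{F,F}[Z]=\mu Z$ with $|\mu|\geq1$, where $\|W^{-1/2}ZW^{-1/2}\|=1$. Let $i$ be a mode at which this norm is attained. By Takagi's factorization, there is $x\neq0$ with $|x^TZ(i)x|=x^*W(i)x$. For any such $x$, put $\xi=\Gamma_{F(i)}x$ and $y_k=D_k(i)\xi$. Then
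\[
x^*W(i)x\leq\Big|\sum_{j,k}p(i,j)y_k^TZ(j)y_k\Big|\leq\sum_{j,k}p(i,j)y_k^*W(j)y_k=x^*W(i)x .
\]
Equality forces $Z(j)y_k=\omega W(j)\bar y_k$ for all $k$ and all $j$ with $p(i,j)>0$, with a single $\omega$ of modulus one. This relation is real-linear in $D_k(i)$. By c), it remains true when $D_k(i)$ is replaced by any real matrix $yf^T$:
\[
(f^T\xi)Z(j)y=\omega(f^T\bar\xi)W(j)y .
\]
Therefore $Z(j)=\omega'W(j)$ with $|\omega'|=1$, and $\omega'\xi=\omega\bar\xi$.

In particular, the norm is attained at every successor of $i$. By irreducibility, each $Z(i)$ is a unimodular multiple of $W(i)$. The argument then applies to every mode and every real $x\neq0$. The first block of $\omega'\xi=\omega\bar\xi$ gives $\omega'=\omega$, so $\xi$ is real. Hence $F$ is real. The imaginary part of (\ref{block}) now gives $F=F_*$ and $S=0$, a contradiction.

\smallskip
Finally, a constant weight is solvable exactly when there are real $X,F$ and $Y>0$ satisfying (\ref{block}), $\det\mathcal R\neq0$ in every mode, and $\mathcal L_F[Y]<Y$. By the Tarski--Seidenberg theorem these weights form a semialgebraic set, whose boundary has measure zero.\qed

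\begin{rem}\rm
Theorem \ref{T2} does not classify time-varying stochastic dynamics. We also leave open whether density is restored when the weights may depend on the past of the chain and of the noise.
\end{rem}

\section{A zero-sum stochastic LQ difference game}

A \emph{division of the inputs} is a family of decompositions $\mathbb R^m=U_1(t,i)\oplus U_2(t,i)$, where either summand may be zero. Player $k$ chooses a bounded real gain $F_k(t,i)$ with range in $U_k(t,i)$, and $u=(F_1+F_2)x$ in (\ref{sys}). A pair is admissible if $F_1+F_2$ is stabilizing. Player 1 maximizes $\mathcal J$ and player 2 minimizes it. The full state-feedback game of \cite[Section 5.1]{AD} corresponds to a fixed coordinate division, with stability understood here uniformly in the initial mode.

\begin{definition}
An admissible pair is an \emph{equilibrium} if, for every initial time, mode and state, neither player gains by a unilateral change that keeps the pair admissible. The set of weights for which some division has an equilibrium is denoted by $\mathcal Q_e$.
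\end{definition}

\begin{thm}
Under \textbf{H1)} and \textbf{H2)}, $\mathcal Q_s\subset\mathcal Q_e\subset\overline{\mathcal Q_s}$. Consequently:
\begin{itemize}
\item[i)] in the noise-free case, and in cases $\alpha$) and $\beta$) of Theorem \ref{T2}, $\mathcal Q_e$ contains an open and dense set;
\item[ii)] in the remaining cases of Theorem \ref{T2}, there is a nonempty open set of weights for which no division of the inputs has an equilibrium.
\end{itemize}
\end{thm}

\pf Let $Q\in\mathcal Q_s$, with solution $X$ and gain $F$. Take for $U_1$ and $U_2$ the negative and positive spectral subspaces of $\mathcal R(t,i)$. Take for $F_1$ and $F_2$ the orthogonal projections of $F$ on them. By (\ref{param}), every admissible pair has cost
\[
\mathcal J=x_0^TX(t_0,i)x_0+\mathbb E\sum_{t\geq t_0}v^T(t)\mathcal R(t,\theta_t)v(t),\qquad v=u-Fx .
\]
If only player $k$ deviates, then $v\in U_k$. Thus $(F_1,F_2)$ is an equilibrium.

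Conversely, let $F=F_1+F_2$ come from an equilibrium. Its cost is $x_0^TX(t_0,i)x_0$, where $X$ is the bounded solution of
\[
X(t)=\Gamma_F^T\big(Q(t)+\Pi(t)[X(t+1)]\big)\Gamma_F .
\]
Changing a gain at the single time $t_0$ preserves admissibility. The first-order conditions for such changes show that the lower block of $(Q(t_0)+\Pi(t_0)[X(t_0+1)])\Gamma_Fx_0$ is orthogonal to both $U_1$ and $U_2$. Hence it vanishes, and (\ref{block}) and (\ref{param}) hold. Replace by $\delta$ every eigenvalue of $\mathcal R(t,i)$ lying in $(-\delta,\delta)$. Then (\ref{param}) defines a solvable weight within $O(\delta)$ of $Q$. Assertions i) and ii) follow from Theorems \ref{T1} and \ref{T2}.\qed

\section*{Appendix A.}

In this appendix $N=1$ and \textbf{H1)}--\textbf{H3)} hold. The subspace $\mathcal V$ is invariant under all $A_k+B_kF_0$, so the restricted dynamics $\hat D_k$ is stabilizable.

\medskip
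\noindent\textbf{Lemma A.1.} \emph{If the restriction of $Q\in\mathcal Q$ to $\mathcal V\times\mathbb R^m$ is solvable for the restricted dynamics, then $Q$ is solvable.}

\medskip
\pf In coordinates adapted to $\mathcal V$,
\[
A_k=\begin{pmatrix}A_k^{11}&A_k^{12}\\0&A_k^{22}\end{pmatrix},\qquad B_k=\begin{pmatrix}B_k^1\\0\end{pmatrix}.
\]
The system with coefficients $A_k^{22}$ is exponentially stable in mean square, being a quotient of the closed loop with gain $F_0$. Let $X^{11}$ and $F^1$ be the solution and the gain of the restricted equation. The matrix $\mathcal R$ depends only on $X^{11}$. The off-diagonal block of (\ref{ric}) is
\[
X^{12}(t)=\sum_k(A_k^{11}+B_k^1F^1(t))^TX^{12}(t+1)A_k^{22}+h(t),
\]
where $h$ is bounded and determined by $Q$ and $X^{11}$. By the Cauchy--Schwarz argument of (\ref{CS}), the products of the linear operators in this equation decay exponentially. It therefore has a bounded solution.

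The full gain depends only on $X^{11}$ and $X^{12}$, so it is bounded. The equation for $X^{22}$ is then a stable Lyapunov equation with bounded forcing. The closed loop is block triangular with stable diagonal blocks. Rescaling the second coordinate makes the coupling arbitrarily small, so the closed loop is stable.\qed

\noindent\textbf{Lemma A.2.} \emph{If some $B_k$ is nonzero and $\alpha$) or $\beta$) holds, then $\mathcal Q_s$ is dense.}

\medskip
\pf By Lemma A.1 we may assume $\mathcal V=\mathbb R^n$. In case $\alpha$), $\Pi[X]=D^TXD$ for a single matrix $D$, and Theorem \ref{T1} applies.

In case $\beta$), the input part of $f$ is nonzero and the $b_k$ span $\mathbb R^n$. By a feedback and changes of basis, we may assume that $f^T\xi$ is the first input and that $\sum_kb_kb_k^T=I$. The other inputs do not enter the dynamics. Perturb their block of $R$ so that it is uniformly invertible, and eliminate them by a Schur complement. A perturbation of this Schur complement is produced by adding the same perturbation to the corresponding block of $Q$. Hence we may assume $m=1$, and (\ref{ric}) becomes
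\[
X(t)=M(t)-\frac{L(t)L^T(t)}{R(t)+\tr X(t+1)} .
\]
Its trace is the scalar noise-free equation for the system $x(t+1)=u(t)$ with weights $(\tr M,|L|,R)$. By Theorem \ref{T1}, there is a solvable triple $(\mu,\lambda,\tilde R)$ arbitrarily close to this one.Put $\tilde M=M+n^{-1}(\mu-\tr M)I$ and $\tilde L=\lambda L/|L|$, where $L/|L|$ means any unit vector if $L=0$. The weight $(\tilde M,\tilde L,\tilde R)$ is close to $Q$. It has a bounded solution whose trace is the scalar stabilizing solution. Finally, $\mathcal L_F[Y]=(\tr Y)F^TF$, and $|F|$ is the modulus of the scalar gain. Thus $F$ is stabilizing.\qed

\noindent\textbf{Lemma A.3.} \emph{If neither $\alpha$) nor $\beta$) holds, then for all $l$ outside a proper algebraic subset of $\mathbb R^n$, the form $\Pi[ll^T]$ has rank at least two on $\mathcal V\times\mathbb R^m$.}

\medskip
\pf Put $T_k=\hat D_k^T$. The rank in question is the dimension of the span of the vectors $T_kl$. Suppose that it is at most one for all $l$.

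If some $T_j$ has rank at least two, write $T_kl=\lambda_k(l)T_jl$ whenever $T_jl\neq0$. When $T_jl$ and $T_jl'$ are independent, additivity gives $\lambda_k(l)=\lambda_k(l+l')=\lambda_k(l')$. Hence $\lambda_k$ is constant and $\alpha$) holds. Otherwise $T_k=f_kb_k^T$ for every $k$. Choosing $l$ orthogonal to no nonzero $b_k$ shows that the corresponding $f_k$ are collinear, and $\beta$) holds.

So the rank is at least two for some $l$. This is the nonvanishing of a polynomial in $l$.\qed

\section*{Appendix B.}

We assume a)--c) of Theorem \ref{T2}. A holomorphic map $\Theta$ is \emph{attainable at} $Z\in\mathcal S_n^N(\mathbb C)$ if $Z$ has a neighbourhood $U$ with the following property. For every $\delta>0$, there are a chain $\Psi$ defined on $U$ and a number $c>0$ such that $\|c\Psi-\Theta\|\leq\delta$ on $U$. Since $\mathcal G_Q(cX)=c\,\mathcal G_{Q/c}(X)$, attainability at corresponding points is preserved by composition.

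Fix real $F,M,l,s$ and a unit vector $e\in\mathbb R^m$, all allowed to depend on the mode. Put
\[
\phi(X)=e^T\Pi_3[X]e,\qquad d(X)=\Gamma_F^T\Pi[X]\begin{pmatrix}0\\e\end{pmatrix}.
\]
We use three kinds of attainable maps. They are written with the variable $v=u-Fx$.
\begin{itemize}
\item The weight $\kappa|v|^2$ gives the \emph{linear map} $\mathcal L_F$ as $\kappa\to\infty$, uniformly on bounded sets.
\item The weight $x^TMx+2(l^Tx)(e^Tv)+s(e^Tv)^2+\kappa|v-ee^Tv|^2$ gives, as $\kappa\to\infty$, the \emph{one-input map}
\[
X\mapsto M+\mathcal L_F[X]-\frac{(l+d(X))(l+d(X))^T}{s+\phi(X)} .
\]
The convergence is uniform near any point where the denominators are nonzero, because $\mathcal R^{-1}\to ee^T/(s+\phi(X))$.
\item Replacing $l$ by $\sigma l$, dividing by $\sigma^2$ and letting $\sigma\to\infty$ gives the \emph{collapse}
\[
X\mapsto-\frac{ll^T}{s+\phi(X)} .
\]
In a mode where we want the value zero, we take $l=0$ and any $s$ that keeps the denominator nonzero.
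\end{itemize}
In a collapse, $\sigma$ may be any sufficiently large number. Therefore, \emph{for a composition ending with a collapse, $c$ may be any sufficiently small positive number}, once $\delta$ is given.

A real tuple $W\geq0$ is \emph{visible in mode $i$} if $\Pi_3[W](i)\neq0$, and \emph{visible} if this holds for some $i$. By c), we may fix $l_0\in\mathbb R^n$ such that in every mode some $B_k(i)^Tl_0$ is nonzero. For $N=1$, when neither $\alpha$) nor $\beta$) holds, we also require $l_0$ to satisfy the conclusion of Lemma A.3. A tuple $W\geq0$ with $W(j)=l_0l_0^T$ is visible in every mode $i$ with $p(i,j)>0$.

\medskip
\noindent\textbf{Lemma B.1.} \emph{There are a real constant gain $F$, integers $\tau_j$ and positive numbers $c_j\to0$ such that $c_j^{-1}\mathcal L_F^{\tau_j}$ converges to an operator $\mathcal E$. There is also a tuple $E_0\geq0$, with a single nonzero component and that of rank one, such that $\mathcal E[E_0]$ is nonnegative and visible.}

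\medskip
\pf Let $\varrho(F)$ be the spectral radius of $\mathcal L_F$ on $\mathcal S_n^N$. It is continuous in $F$, and we claim that it is unbounded. Take a simple cycle of length $p$ in the graph of $P$. At each of its modes, choose $k_i$ and $e_i$ with $l_0^TB_{k_i}(i)e_i\neq0$, and put $F(i)=se_il_0^T$. The product of the matrices $A_{k_i}(i)+B_{k_i}(i)F(i)$ along the cycle has a trace of degree $p$ in $s$. By positivity, $\varrho(F)^p$ is at least the probability of the cycle times the squared spectral radius of this product. The claim follows, and we can choose $F$ with
\[
\varrho(F_0)<\varrho(F)<1 .
\]

Let $\mathcal E_0$ be a limit point of $\mathcal L_F^\tau/\|\mathcal L_F^\tau\|$ as $\tau\to\infty$. It is nonzero and positive. Since $\|\mathcal L_F^\tau\|\geq\varrho(F)^\tau$, its range lies in the spectral subspace of the eigenvalues of modulus $\varrho(F)$. Tuples of the form required of $E_0$ span $\mathcal S_n^N$, so $W_0=\mathcal E_0[E_0]\neq0$ for one of them. Then $\|\mathcal L_F^k[W_0]\|^{1/k}\to\varrho(F)$.

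If $Y\geq0$ is not visible, then $\Pi[Y]\geq0$ forces $\Pi_2[Y]=0$, so $\mathcal L_F[Y]=\mathcal L_{F_0}[Y]$. If no $\mathcal L_F^k[W_0]$ were visible, this sequence would equal $\mathcal L_{F_0}^k[W_0]$, contradicting $\varrho(F_0)<\varrho(F)$. Take $\mathcal E=\mathcal L_F^k\mathcal E_0$ with $\mathcal L_F^k[W_0]$ visible.\qed

\noindent\textbf{Lemma B.2.} \emph{Let $W\geq0$ be visible, and let $E\geq0$ have components of rank at most one. There is a composition of collapses, attainable at $\ii W$, that sends $\zeta W$ to $\zeta E$ for $\zeta$ near $\ii$. If $E$ has a single nonzero component, the composition takes values in $\mathbb CE$.}

\medskip
\pf In each mode where $W$ is visible, choose $e$ with $\phi(W)>0$, and take $s=0$ and $l=\phi(W)^{1/2}l_0$. In the other modes take $l=0$. This collapse sends $\zeta W$ to $-\zeta^{-1}W'$, where $W'$ is visible in every predecessor of a mode in which $W$ is visible. By primitivity, after any sufficiently large number of such steps the tuple is visible in all modes. One more collapse produces $E$. The map $\zeta\mapsto-\zeta^{-1}$ is an involution fixing $\ii$, so it suffices to use an even number of steps.\qed

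\noindent\textbf{Lemma B.3.} \emph{Suppose that $N\geq2$, or that $N=1$ and neither $\alpha$) nor $\beta$) holds. Put $E=(l_0l_0^T,\dots,l_0l_0^T)$. There are a visible tuple $E'\geq0$ and a map, attainable at $\ii E$, that sends $\zeta E$ to $f(\zeta)E'$, where $f(\ii)=\ii$ and $|f'(\ii)|<1$.}

\medskip
\pf We first find an attainable map $\Theta_0$, a mode $i$ and a unit vector $e'$ such that
\[
h(\zeta)=e'^T\Pi_3[\Theta_0(\zeta E)](i)\,e'
\]
is a rational function of degree two mapping the upper half-plane into itself.

Let $N\geq2$. Some mode $i$ has two distinct successors $j_1,j_2$, since otherwise $P$ would be a permutation matrix and not primitive. The tuple $E$ is visible in all modes. Take for $\Theta_0$ a collapse that sends $\zeta E$ to $-l_0l_0^T/(\zeta-1)$ in mode $j_1$, to $-l_0l_0^T/(\zeta+1)$ in mode $j_2$, and to zero elsewhere. Choose $e'$ so that some $l_0^TB_k(i)e'$ is nonzero. Then
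\[
h(\zeta)=-\frac{c_1}{\zeta-1}-\frac{c_2}{\zeta+1},\qquad c_1,c_2>0 .
\]

Let $N=1$, and put $G=\Pi[E]$. Choose a unit vector $e$ with $\gamma=e^T\Pi_3[E]e>0$, and let $\tilde e=(0\ \ e^T)^T$. The form
\[
G'=G-\gamma^{-1}G\tilde e\tilde e^TG
\]
is nonnegative and annihilates $\tilde e$. By Lemma A.3, it is nonzero on $\mathcal V\times\mathbb R^m$. Since $\mathcal V\neq\{0\}$, it is positive at some $(x,u)$ with $0\neq x\in\mathcal V$. Choose $F$ with $Fx=u$. Then $S=\Gamma_F^TG'\Gamma_F\geq0$ is nonzero on $\mathcal V$.

The space $\mathcal V$ is spanned by the vectors $A_{k_1}\cdots A_{k_j}B_ke'$ with $j\geq0$ and $e'\in\mathbb R^m$. Hence, for some $j$ and some unit vector $e'$, the positive functional $\psi(Y)=e'^T\Pi_3[\Pi_1^j[Y]]e'$ satisfies $\psi(S)>0$. Choose $l$ with $\psi(ll^T)>0$. The one-input map with $s=0$ and $M=\gamma^{-1}(l\,d(E)^T+d(E)l^T)$ sends $\zeta E$ to
\[
\zeta S-\frac{ll^T}{\gamma\zeta}.
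\]
Let $\Theta_0$ be this map followed by $\Pi_1^j=\mathcal L_0^j$. Then $h(\zeta)=c_1\zeta-c_2/\zeta$ with $c_1,c_2>0$.

In both cases, follow $\Theta_0$ by a collapse that vanishes outside mode $i$. In mode $i$, use $e'$, $s=-\re h(\ii)$ and $l=(\im h(\ii))^{1/2}l_0$. The result is $f(\zeta)E'$, where $E'$ equals $l_0l_0^T$ in mode $i$ and zero elsewhere, and
\[
f(\zeta)=-\frac{\im h(\ii)}{h(\zeta)-\re h(\ii)} .
\]
The tuple $E'$ is visible because $i$ has a predecessor. The function $f$ maps the upper half-plane into itself, fixes $\ii$ and has degree two. The Schwarz--Pick lemma gives $|f'(\ii)|<1$.\qed

\section*{Appendix C.}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

We assume a)--c) of Theorem \ref{T3}. By c), there is $c>0$ such that $\sum_k|y^*D_k(i)\xi|^2\geq c|y|^2|\xi|^2$ for all complex $y$ and $\xi$. Hence, for Hermitian $Y\geq0$,
\begin{equation}\label{flat}
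\Pi[Y](i)\geq c\sum_jp(i,j)\tr Y(j)\;I_{n+m}.
\end{equation}

\noindent\textbf{Lemma C.1.} \emph{For every constant real weight $Q$, there are $X\in\mathcal S_n^N(\mathbb C)$ and a constant complex gain $F$ satisfying (\ref{block}), a real tuple $W>0$ and a number $w\geq0$, such that $\im X=wW$ and $\mathcal L_F[W]\leq W$.}

\medskip
\pf Fix $\eta\in(0,1]$, and solve (\ref{ric}) with the weight $Q+\ii\eta I$ and the terminal value $X(\tau)=0$. By (\ref{imag}) and backward induction, $\im\mathcal R\geq\eta I$. The solution therefore exists on $[0,\tau]$, and for $t<\tau$,
\[
\im X(t)=\eta\sum_{s=t}^{\tau-1}\mathcal T_F(t,s)[\Gamma_{F(s)}^*\Gamma_{F(s)}]\geq\eta I .
\]
Iterating (\ref{mixed}) with $G=F_0$ gives
\begin{equation}\label{series}
X(t)=\sum_{s=t}^{\tau-1}\mathcal T_{F_0,F}(t,s)\big[\Gamma_{F_0}^T(Q+\ii\eta I)\Gamma_{F(s)}\big].
\end{equation}
The first inequality in (\ref{CS}) now yields $\|X(t)\|\leq C(\|\im X(t)\|/\eta)^{1/2}$, with $C$ independent of $t,\tau,\eta$. Hence $\|X(t)\|\leq C^2/\eta$, and (\ref{imag}) gives
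\[
\mathcal L_F(t)[\im X(t+1)]\leq(1-\eta^2/C^2)\im X(t).
\]
Thus $\sigma_F(0,\tau-1)$ decays exponentially in $\tau$. By (\ref{diff}) and (\ref{CS}), applied to two consecutive horizons, $X(0)$ converges as $\tau\to\infty$. Its limit $X_\eta$ is a constant solution with $\im X_\eta\geq\eta I$. Let $F_\eta$ be its gain, and put $W_\eta=\im X_\eta/\|\im X_\eta\|$. Then $\mathcal L_{F_\eta}[W_\eta]\leq W_\eta$.

By (\ref{flat}),
\[
W_\eta(i)\geq c\sum_jp(i,j)\tr W_\eta(j)\,\big(I+F_\eta^*(i)F_\eta(i)\big).
\]
Since $\|W_\eta\|=1$ and $P$ is irreducible, all the traces $\tr W_\eta(j)$ are bounded below independently of $\eta$. So $W_\eta\geq c'(I+F_\eta^*F_\eta)$ with $c'>0$ independent of $\eta$. It follows that $F_\eta$ and $\sigma_{F_\eta}$ are bounded uniformly in $\eta$. The infinite version of (\ref{series}), together with (\ref{CS}), then bounds $X_\eta$ uniformly. Any limit point of $(X_\eta,F_\eta,W_\eta,\|\im X_\eta\|)$ as $\eta\to0$ has the required properties.\qed

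\end{document}
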